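\documentclass[english]{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathcal{H}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Critical Temperature of Generalized Rho-Posteriors\\ and a Bayes-Calibrated Bounded Contrast}
\author{Claude}
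\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{KA26} proved that their $\tilde\rho$-posterior obeys a robust Hellinger oracle inequality, with no entropy condition, at temperature $\lambda=n/8$. We determine how far this result extends. There is an explicit constant $\tau_c=3.83\ldots$ such that the inequality holds at $\lambda=\tau n$ if and only if $\tau<\tau_c$. At $\tau_c$ the worst-case risk is of the order of the square root of the oracle risk. Above $\tau_c$, and in particular at the value $\tau=4$ that imitates Bayes' rule, the posterior can be inconsistent even when the truth carries a third of the prior mass. We then characterize the bounded contrasts for which the oracle inequality holds and compute their Gaussian limits in regular models. Every antisymmetric one overstates the variance. An explicit asymmetric contrast has the same Bernstein--von Mises limit as the Bayes posterior, and it satisfies the oracle inequality with smaller constants, as do its variational approximations.
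\end{abstract}
\tableofcontents

\section{Introduction and Motivation}

\subsection{Prior Mass, Robustness and Calibration}

One may ask three things of a posterior distribution. It should concentrate whenever the prior gives enough mass to a neighbourhood of the truth, however large the rest of the model is. It should tolerate misspecification measured in Hellinger distance. In a regular parametric model, its credible sets should have their nominal asymptotic coverage.

The Bayes posterior has the third property \citep[Chapter~10]{vdV98}, but neither the first \citep{BSW99} nor the second \citep{BB20}. Raising the likelihood to a power smaller than one gives the first property for Kullback--Leibler neighbourhoods \citep{WH01,Zha06,BPY19}, also after variational approximation \citep{AR20}. It does not give the second, and it loses the third.

\subsection{Rho-Posteriors and Their Temperature}

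The theory of $\rho$-estimation \citep{BBS17,BB18} obtains robustness by applying a bounded function to likelihood ratios, typically
\[
\psi(x)=\frac{\sqrt x-1}{\sqrt x+1}=\tanh\Big(\frac{\log x}{4}\Big).
\]
The $\rho$-posterior of \citet{BB20} scores each parameter against its strongest competitor. At temperature $4$, where $4\psi$ is tangent to the logarithm, it merges with the Bayes posterior in regular models. Its concentration bound, however, contains a measure of the size of the model in addition to the prior mass.

Two later constructions average over competitors and need no such term. \citet{Bar24} uses a Gibbs average of antisymmetric test statistics. \citet{KA26} use a softmax, which leads to the $\tilde\rho$-posterior $\hat\rho_\lambda$. Their Theorem~2 states that for $\lambda=n/8$, with probability at least $1-2\delta$,
\begin{equation}\label{eq:KA}
\E_{\theta\sim\hat\rho_\lambda}\Hel^2(P_\star,P_\theta)
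\le\inf_{\rho}\Big\{104\,\E_{\theta\sim\rho}\Hel^2(P_\star,P_\theta)+\frac{384\,\KL(\rho\|\pi)}{n}\Big\}+\frac{192\log(1/\delta)}{n},
\end{equation}
and their Theorem~4 extends this to variational approximations. The argument needs $\lambda/n<0.159$ (their Remark~3). Their experiments use $\lambda/n=0.5$, and agreement with Bayes' rule calls for $\lambda/n=4$. This leaves open whether the restriction comes from the proof or from the posterior. They also ask, in their conclusion, what other bounded contrasts can achieve.

\subsection*{Our Contributions}

Theorem~\ref{thm:temp} gives the worst-case risk of the $\tilde\rho$-posterior at every temperature $\lambda=\tau n$, with upper and lower bounds that match up to constants. The oracle inequality holds on a range $24$ times longer than was known, and this range ends about $4\%$ short of the Bayes temperature. Theorem~\ref{thm:char} gives a necessary and sufficient condition on a general bounded contrast. Its counterexample also shows that the $\rho$-posterior of Baraud and Birg\'e can be inconsistent at every temperature (Proposition~\ref{prop:BB}), so the softmax brings a statistical gain. Theorem~\ref{thm:bvm} computes the Gaussian limit for every contrast that satisfies the oracle inequality. It shows that calibration is impossible with an antisymmetric contrast and possible with an asymmetric one (Corollaries~\ref{cor:anti} and~\ref{cor:cal}). We know of no earlier Gibbs posterior that has all three properties above.

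Several ingredients have precedents. The upper bounds follow the PAC-Bayesian scheme of \citet{KA26}, with Bernstein's inequality replaced by a change of measure that loses nothing in the temperature (Lemma~\ref{lem:transfer}). Exponential moment conditions of the kind we use appear in \citet{Zha06} and as the central condition of \citet{vE15}. Trapping an influence function between two logarithmic envelopes is an idea of \citet{Cat12}. The lower bounds use many wrong candidates that overfit collectively, as in \citet{BSW99}, and they take from \citet{GL07} the device of independent binary features under a heavy-tailed prior. The function $\log\{(p+q)/2p\}$ is a classical tool in the analysis of maximum likelihood \citep{BM93,vdG93}, and reciprocals of e-values were proposed as posteriors by \citet{Gru23}.

\subsection*{Organization}

The results are stated in Section~\ref{sec:main}, and Section~\ref{sec:concl} discusses their scope. Appendix~\ref{sec:proofs} contains the proofs.

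\subsection*{Setup and Notation}

The observations $X_1,\dots,X_n$ are independent, and $X_i$ has density $p_\star^i$ with respect to a $\sigma$-finite measure $\mu$. A model is a jointly measurable family of densities $(p_\theta^i)_{\theta\in\Theta,\,i\le n}$, and $\pi$ is a prior on $\Theta$. We drop the index $i$ in the i.i.d.\ case. We write $\Hel^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2d\mu$ and
\[
\Hel_n^2(\theta,\theta')=\frac1n\sum_{i=1}^n\Hel^2(p^i_\theta,p^i_{\theta'}),\qquad \theta,\theta'\in\Theta\cup\{\star\}.
\]
Ratios follow the conventions $0/0=1$ and $x/0=\infty$ for $x>0$. An expectation without a subscript is over the sample unless stated otherwise, and $x_\pm=\max(\pm x,0)$.

\paragraph{Contrasts.} We absorb the temperature into the contrast.

\begin{dfn}[Contrast and dual contrast]
A \emph{contrast} is a continuous function $g:[0,\infty]\to\R$ that is locally Lipschitz on $(0,\infty)$ and $C^2$ near $1$, with $g(1)=0$ and slope $a:=g'(1)>0$. Its \emph{dual} is the contrast $\check g(x)=-g(1/x)$, which has the same slope. We call $g$ \emph{antisymmetric} if $\check g=g$.
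\end{dfn}

Every contrast is bounded. It defines a posterior $\hat\rho_g$ through
\begin{equation}\label{eq:post}
S(\theta,\theta')=\sum_{i=1}^n g\Big(\frac{p^i_{\theta'}(X_i)}{p^i_\theta(X_i)}\Big),\qquad
Z(\theta)=\int e^{S(\theta,\theta')}\pi(d\theta'),\qquad
\hat\rho_g(d\theta)\propto\frac{\pi(d\theta)}{Z(\theta)}.
\end{equation}
For $g=\tau\psi$, which is antisymmetric with slope $\tau/4$, this is the $\tilde\rho$-posterior at $\lambda=\tau n$.

\paragraph{Variational posteriors.} Let $\F\subset\mathcal P(\Theta)$ contain a measure at finite divergence from $\pi$. A \emph{variational posterior} $\tilde\rho_g$ is a measurable minimizer over $\F$ of
\begin{equation}\label{eq:J}
\mathcal J(\rho)=\E_{\theta\sim\rho}\sup_{\rho'\in\F}\big\{\E_{\theta'\sim\rho'}S(\theta,\theta')-\KL(\rho'\|\pi)\big\}+\KL(\rho\|\pi),
\end{equation}
or of the same expression with the supremum placed before $\E_{\theta\sim\rho}$. These are the pointwise and the joint objectives of \citet{KA26}, and our upper bounds cover both. For $\F=\mathcal P(\Theta)$, the minimizer of \eqref{eq:J} is $\hat\rho_g$.

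\paragraph{Worst-case risk.} The \emph{oracle risk} is
\[
\eps_n(\F)=\inf_{\rho\in\F}\Big\{\E_{\theta\sim\rho}\Hel_n^2(\star,\theta)+\frac{\KL(\rho\|\pi)}n\Big\}.
\]
Let $\mathcal R_n(g,\eps)$ be the supremum of $\E\,\E_{\theta\sim\hat\rho_g}\Hel_n^2(\star,\theta)$ over all sample spaces, models, priors and true distributions for which $\eps_n(\mathcal P(\Theta))\le\eps$.

\begin{dfn}[Universality and inconsistency]\label{def:univ}
A contrast $g$ is \emph{universal} if there is $C<\infty$ such that $\mathcal R_n(g,\eps)\le C\eps$ for all $n$ and all $\eps\in[1/n,1]$.

A posterior is \emph{inconsistent at an atom} if there exist $c>0$, a countable i.i.d.\ model with densities uniformly bounded away from $0$ and $\infty$, an element $p_0$ of the model, and a prior giving it mass at least $1/3$, none of them depending on $n$, such that under $p_0$ the posterior mass of $\{\theta:\Hel^2(p_0,p_\theta)\ge c\}$ tends to one almost surely.
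\end{dfn}

Integrating over $\delta$ shows that an inequality of the form \eqref{eq:KA}, with any constants, implies the bound required for universality. Inconsistency at an atom rules that bound out, since the oracle risk is then at most $(\log 3)/n$.

\section{Main Results}\label{sec:main}

Define
\begin{equation}\label{eq:tauc}
\tau_c=\min_{y>0}\frac{y}{\sqrt{y/(1-e^{-y})}-1},\qquad
\Phi(\tau,\eps)=(\tau-\tau_c)_++\frac{\eps}{(\tau_c-\tau)_++\sqrt\eps}.
\end{equation}
Lemma~\ref{lem:tauc} shows that $3.83<\tau_c<3.84$.

\begin{thm}[Worst-case risk at every temperature]\label{thm:temp}
Let $\mathcal T\subset(0,\infty)$ be a compact interval. There are constants $0<c<C$, depending only on $\mathcal T$, such that for all $\tau\in\mathcal T$, $n\ge1$ and $\eps\in[1/n,1]$,
\begin{equation}\label{eq:main}
c\,\Phi(\tau,\eps)\le\mathcal R_n(\tau\psi,\eps)\le C\,\Phi(\tau,\eps).
\end{equation}
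The upper bound also holds for variational posteriors whenever $\eps_n(\F)\le\eps$. The lower bound already holds over finite, well-specified, i.i.d.\ models. Moreover, for every $\tau>\tau_c$ the posterior $\hat\rho_{\tau\psi}$ is inconsistent at an atom.
\end{thm}

There are thus three regimes:
\[
\mathcal R_n(\tau\psi,\eps)\asymp
\begin{cases}
\eps/(\tau_c-\tau)&\text{if }\tau\le\tau_c-\sqrt\eps,\\
\sqrt\eps&\text{if }|\tau-\tau_c|\le\sqrt\eps,\\
\tau-\tau_c&\text{if }\tau\ge\tau_c+\sqrt\eps.
\end{cases}
\]
In particular, $\tau\psi$ is universal if and only if $\tau<\tau_c$.

\begin{rem}[The source of the failure]
In the models that witness inconsistency, the ordinary Bayes posterior is consistent by Doob's theorem \citep[Theorem~10.10]{vdV98}. The failure at $\tau=4$ is therefore caused by the robustification. A bounded contrast is lenient with a density that is small at a data point. Among many wrong candidates, those that fit by chance can then outweigh the truth.
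\end{rem}

\subsection{Characterization of Universal Contrasts}

The threshold $\tau_c$ comes from a comparison between $g$ and the function $\log(1-a+ax)$, which has the same value and slope at $1$.

\begin{dfn}[Excess and margin]
The \emph{excess} and the \emph{margin} of a contrast $g$ with slope $a$ are
\[
\Ex_g(x)=e^{g(x)}-(1-a+ax),\qquad
m(g)=\inf_{x\in(0,\infty)\setminus\{1\}}\frac{-\Ex_g(x)}{(\sqrt x-1)^2}.
\]
\end{dfn}

The ratio is bounded near $1$ and tends to $a$ at infinity, so $-\infty<m(g)\le a$.

\begin{thm}[Universal contrasts]\label{thm:char}
A contrast $g$ is universal if and only if
\begin{equation}\label{eq:cond}
m(g)\ge0\qquad\text{and}\qquad m(\check g)>0.
\end{equation}
Furthermore:
\begin{enumerate}
\item[(i)] Assume \eqref{eq:cond}, and put $\check m=m(\check g)$ and $A_g=20+\frac23(e^{\max g}+e^{\max\check g})$. For every $\F$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
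\begin{equation}\label{eq:oracle}
\E_{\theta\sim\tilde\rho_g}\Hel_n^2(\star,\theta)\le
\inf_{\rho\in\F}\Big\{\Big(2+\frac{A_g}{\check m}\Big)\E_{\theta\sim\rho}\Hel_n^2(\star,\theta)+\frac{2\,\KL(\rho\|\pi)}{\check m\,n}\Big\}+\frac{6\log(1/\delta)}{\check m\,n}.
\end{equation}
The same bound holds in expectation without the last term.
\item[(ii)] If $m(g)<0$ or $m(\check g)<0$, then $\hat\rho_g$ is inconsistent at an atom.
\end{enumerate}
\end{thm}

The two conditions exclude different failures. If $m(\check g)<0$, candidates that overfit can take the posterior mass. If $m(g)<0$, they can dominate the softmax, and the posterior then prefers a wrong density that does better against them than the truth does. With a supremum in place of the softmax, this second failure occurs at all temperatures.

\begin{prop}[The supremum needs a complexity condition]\label{prop:BB}
For every $\tau>0$ and $g=\tau\psi$, the $\rho$-posterior of \citet{BB20}, which is proportional to $\exp\{-\sup_{\theta'}S(\theta,\theta')\}\,\pi(d\theta)$, is inconsistent at an atom.
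\end{prop}

\subsection{Calibration}

We now ask how close a universal contrast can come to the Bayes posterior in a regular model.

\begin{asm}[Regular model]\label{asm:reg}
The data are i.i.d.\ from $P_{\theta_0}$, where $\theta_0$ is an interior point of $\Theta\subset\R^d$, and:
\begin{enumerate}
\item the model is differentiable in quadratic mean at $\theta_0$, with score $\dot\ell$ and nonsingular Fisher information $I_0$;
\item $\pi$ has a bounded Lebesgue density that is continuous and positive at $\theta_0$;
\item for some bounded measurable $f$ with values in a Euclidean space and some $c>0$, we have $|P_\theta f-P_{\theta_0}f|\ge c\min(|\theta-\theta_0|,1)$ for all $\theta\in\Theta$.
\end{enumerate}
\end{asm}

The third condition supplies tests. It follows from the first when $\Theta$ is compact and $\theta\mapsto P_\theta$ is injective and continuous in total variation: a truncated score handles a neighbourhood of $\theta_0$, and finitely many indicators handle the rest. Let $\hat\theta_n=\theta_0+n^{-1}I_0^{-1}\sum_i\dot\ell(X_i)$ be the usual efficient centring.

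\begin{thm}[Bernstein--von Mises theorem]\label{thm:bvm}
Let $g$ be universal. Then $g''(1)<0$, and
\[
\kappa(g):=-\frac{g'(1)^2}{g''(1)}\in(0,1].
\]
Under Assumption~\ref{asm:reg}, the total variation distance between $\hat\rho_g$ and $\mathcal N\big(\hat\theta_n,(\kappa(g)\,nI_0)^{-1}\big)$ tends to zero in probability.
\end{thm}

The Bayes posterior has this limit with $\kappa=1$ \citep[Theorem~10.1]{vdV98}. Hence $1/\kappa(g)$ is the factor by which $\hat\rho_g$ overstates the variance. At $\lambda=n/8$ this factor is $32$.

\begin{cor}[Antisymmetry prevents calibration]\label{cor:anti}
If $g$ is universal and antisymmetric, then $\kappa(g)=g'(1)<1-e^{-\|g\|_\infty}$. For $g=\tau\psi$ this gives $\kappa=\tau/4<\tau_c/4<0.96$.
\end{cor}

\begin{proof}
The function $u\mapsto g(e^u)$ is odd, so $g''(1)=-a$ and $\kappa(g)=a$. Since $m(g)=m(\check g)>0$, we have $\Ex_g(0)<0$, that is, $a<1-e^{g(0)}$.
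\end{proof}

The first inequality in \eqref{eq:cond} is not strict. An asymmetric contrast may therefore coincide with $\log(1-a+ax)$ near $1$, and this gives $\kappa=1$.

\begin{cor}[A universal and calibrated posterior]\label{cor:cal}
Let $g_\circ(x)=\log\min\{(1+x)/2,\,4\}$, so that
\begin{equation}\label{eq:cal}
\hat\rho_{g_\circ}(d\theta)\propto
\bigg[\int\prod_{i=1}^n\min\Big\{\frac{p^i_\theta(X_i)+p^i_{\theta'}(X_i)}{2p^i_\theta(X_i)},\,4\Big\}\,\pi(d\theta')\bigg]^{-1}\pi(d\theta).
\end{equation}
\begin{enumerate}
\item[(i)] For every model, prior, true distribution and family $\F$, with probability at least $1-\delta$,
\[
\E_{\theta\sim\tilde\rho_{g_\circ}}\Hel_n^2(\star,\theta)\le
\inf_{\rho\in\F}\Big\{98\,\E_{\theta\sim\rho}\Hel_n^2(\star,\theta)+\frac{8\,\KL(\rho\|\pi)}{n}\Big\}+\frac{24\log(1/\delta)}{n}.
\]
\item[(ii)] Under Assumption~\ref{asm:reg}, the total variation distance between $\hat\rho_{g_\circ}$ and the Bayes posterior tends to zero in probability.
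\end{enumerate}
\end{cor}

\begin{proof}
Here $a=1/2$ and $g_\circ''(1)=-1/4$, so $\kappa(g_\circ)=1$. Clearly $\Ex_{g_\circ}\le0$. Since $e^{\check g_\circ(x)}=\max\{2x/(1+x),1/4\}$,
\[
-\Ex_{\check g_\circ}(x)=\min\Big\{\frac{(x-1)^2}{2(1+x)},\ \frac{1+2x}4\Big\}\ge\frac14(\sqrt x-1)^2 .
\]
Finally, $A_{g_\circ}=20+\frac23(4+2)=24$. Apply Theorems~\ref{thm:char} and~\ref{thm:bvm}.
\end{proof}

\begin{rem}[An informal explanation]
Without the cap, \eqref{eq:cal} is the Bayes posterior divided by the marginal likelihood of the mixtures $(p_\theta+p_{\theta'})/2$, $\theta'\sim\pi$. Near $\theta_0$ such a mixture behaves like $p_{(\theta+\theta')/2}$, so the divisor hardly depends on $\theta$ and the Bayes limit is preserved. For a candidate that overfits, the divisor is large as well, and it acts as a penalty.
\end{rem}

\section{Conclusion}\label{sec:concl}

With the contrast $\psi$, the oracle inequality of \citet{KA26} extends to every temperature below $\tau_c n$ and to no other. Among bounded contrasts it holds exactly under \eqref{eq:cond}, and it is compatible with the Bayes limit only if antisymmetry is given up. This answers the part of their question on alternative contrasts that concerns robustness and concentration.

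The results have three limitations. The lower bounds use models with very many separated candidates, so they do not suggest a failure at $\tau=4$ in a fixed regular model. Theorem~\ref{thm:bvm} concerns the exact posterior in a well-specified model. The variational bounds concern global minimizers, and we make no claim about the optimization landscape.

\appendix
\section{Proofs}\label{sec:proofs}

Section~\ref{sec:prelim} proves one PAC-Bayes bound valid for all contrasts, and Section~\ref{sec:examples} builds the examples. The theorems are derived afterwards. Unnumbered positive constants $c,C$ may change from line to line.

\subsection{Technical Preliminaries}\label{sec:prelim}

We use the Donsker--Varadhan inequality: for bounded measurable $F$,
\begin{equation}\label{eq:DV}
\E_{\rho}F\le\KL(\rho\|\pi)+\log\int e^F d\pi .
\end{equation}
For a contrast $g$ and densities $p,q$, set $D_g(p,q)=1-\int e^{g(q/p)}p\,d\mu$. From the definition of $\Ex_g$ and the bound $m(g)\le a$,
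\begin{equation}\label{eq:D}
D_g(p,q)=a\int_{\{p=0\}}q\,d\mu-\int_{\{p>0\}}\Ex_g(q/p)\,p\,d\mu\ \ge\ 2m(g)\,\Hel^2(p,q).
\end{equation}
Let $s_g=\sup_{p,q}\{-D_g(p,q)\}$. It is finite and nonnegative, and it vanishes if $m(g)\ge0$.

The next lemma moves an expectation from $p_\star$ to $p$ by means of a weight that does not depend on the integrand.

\begin{lem}[Change of measure]\label{lem:transfer}
Let $p_\star,p$ be densities, and let $w=\max(p/p_\star,1/4)$ on $\{p_\star>0\}$. For every measurable $F$ with $0\le F\le M$,
\[
\int Fw\,dP_\star\le\int Fp\,d\mu+\frac{2M}3\Hel^2(p_\star,p),
\qquad
\int w^{-1/2}dP_\star\le1+5\Hel^2(p_\star,p).
\]
\end{lem}

\begin{proof}
Let $t=\sqrt{p/p_\star}$. Then $\int(1-t)\,dP_\star=\Hel^2(p_\star,p)$ and $\int(1-t)^2dP_\star\le2\Hel^2(p_\star,p)$. Since $t^2+\frac13(1-t)^2=\frac14+\frac43(t-\frac14)^2$, we have $w\le t^2+\frac13(1-t)^2$. This gives the first bound. The second follows from
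\[
w^{-1/2}=\min(1/t,2)\le1+(1-t)+2(1-t)^2 .
\]
For $t\ge1/2$ this holds because $1/t=1+(1-t)+(1-t)^2/t$. For $t<1/2$ the right side exceeds $2$.
\end{proof}

\begin{prop}[PAC-Bayes bound for an arbitrary contrast]\label{prop:master}
Fix $\rho_0\in\F$ with $\KL(\rho_0\|\pi)<\infty$, and let $D(\vartheta,\theta)=\sum_iD_{\check g}(p^i_\vartheta,p^i_\theta)$. There is a random variable $\xi$ with $\E e^\xi\le1$ such that, almost surely,
\[
\E_{\vartheta\sim\rho_0}\E_{\theta\sim\tilde\rho_g}D(\vartheta,\theta)
\le ns_g+A_g\,n\,\E_{\vartheta\sim\rho_0}\Hel_n^2(\star,\vartheta)+2\KL(\rho_0\|\pi)+6\xi .
\]
\end{prop}

\begin{proof}
For $\vartheta\in\Theta$, let $w_i$ be the weight of Lemma~\ref{lem:transfer} for the pair $(p_\star^i,p_\vartheta^i)$. Put $U(\vartheta)=-\sum_i\log w_i(X_i)$ and $B(\vartheta)=n\Hel_n^2(\star,\vartheta)$. As $w_i\ge1/4$ and $\E w_i(X_i)\le5/4$, the function $U$ is almost surely $\rho_0$-integrable. Define
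\begin{align*}
\xi_1(\vartheta)&=\log Z(\vartheta)-ns_g-U(\vartheta)-\tfrac23e^{\max g}B(\vartheta),\\
\xi_2(\vartheta)&=\log\int e^{D(\vartheta,\theta)-S(\theta,\vartheta)}\pi(d\theta)-U(\vartheta)-\tfrac23e^{\max\check g}B(\vartheta),\\
\xi_3(\vartheta)&=\tfrac12U(\vartheta)-5B(\vartheta).
\end{align*}
For $h\in\{g,\check g\}$, Lemma~\ref{lem:transfer}, independence and $1+x\le e^x$ give
\[
\E\prod_{i}\big(w_i\,e^{h(p_\theta^i/p_\vartheta^i)}\big)(X_i)
\le\exp\Big\{-\sum_iD_h(p^i_\vartheta,p^i_\theta)+\tfrac23e^{\max h}B(\vartheta)\Big\}.
\]
The product equals $e^{S(\vartheta,\theta)-U(\vartheta)}$ for $h=g$, and $e^{-S(\theta,\vartheta)-U(\vartheta)}$ for $h=\check g$. By Fubini's theorem, $\E e^{\xi_1(\vartheta)}\le1$ and $\E e^{\xi_2(\vartheta)}\le1$. The second bound of the lemma gives $\E e^{\xi_3(\vartheta)}\le1$. By Jensen's inequality, $\xi=\frac16\E_{\rho_0}(\xi_1+\xi_2+4\xi_3)$ satisfies $\E e^\xi\le1$.

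For either variational objective, bound $\mathcal J(\tilde\rho_g)$ from below by taking $\rho'=\rho_0$, and bound $\mathcal J(\rho_0)$ from above by \eqref{eq:DV}. The inequality $\mathcal J(\tilde\rho_g)\le\mathcal J(\rho_0)$ then yields
\[
\E_{\vartheta\sim\rho_0}\E_{\theta\sim\tilde\rho_g}S(\theta,\vartheta)+\KL(\tilde\rho_g\|\pi)\le\E_{\vartheta\sim\rho_0}\log Z(\vartheta)+2\KL(\rho_0\|\pi).
\]
For each $\vartheta$, \eqref{eq:DV} also gives
\[
\E_{\theta\sim\tilde\rho_g}D(\vartheta,\theta)\le\E_{\theta\sim\tilde\rho_g}S(\theta,\vartheta)+\KL(\tilde\rho_g\|\pi)+\xi_2(\vartheta)+U(\vartheta)+\tfrac23e^{\max\check g}B(\vartheta).
\]
Average this over $\rho_0$ and insert the previous display. The claim follows on expressing $\log Z$ through $\xi_1$ and substituting $2U=4\xi_3+20B$.
\end{proof}

\subsection{Two Constructions}\label{sec:examples}

\paragraph{The feature model.} Fix $x\in(0,\infty)\setminus\{1\}$ and $\eta\in(0,1)$ with $\eta x<1$. The sample space is $\{0,1\}^{\mathbb N}$, where $\mathbb N=\{1,2,\dots\}$, and $\mu=\mathrm{Bernoulli}(\eta)^{\otimes\mathbb N}$. The true density is $p_0=1$. For $j\ge1$ let
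\[
p_j(\omega)=v(\omega_j),\qquad v(1)=x,\qquad v(0)=\frac{1-\eta x}{1-\eta}.
\]
These are densities, and
\begin{equation}\label{eq:sep}
\Hel^2(p_0,p_j)\ge\tfrac12\eta(\sqrt x-1)^2 .
\end{equation}
Let $\sigma^j\in\{0,1\}^n$ list the $j$-th coordinates of $X_1,\dots,X_n$. The vectors $\sigma^j$ are i.i.d.\ with law $Q=\mathrm{Bernoulli}(\eta)^{\otimes n}$. For a probability $\varpi$ on $\mathbb N$, put
\[
\hat Q(\sigma)=\sum_{j\ge1}\varpi_j\,\mathbf 1\{\sigma^j=\sigma\},\qquad\text{so that}\quad\E\hat Q(\sigma)=Q(\sigma).
\]

\begin{lem}[All patterns occur]\label{lem:patterns}
Let $\varpi_j\propto1/(j\log^2(j+1))$. There is $c>0$ such that almost surely, for all large $n$, we have $\hat Q\ge cn^{-2}Q$ on $\{0,1\}^n$.
\end{lem}

\begin{proof}
Take an integer $L\ge2/\min(\eta,1-\eta)$ and let $N=L^n$. The number of $j\in(N,2N]$ with $\sigma^j=\sigma$ is binomial with mean $NQ(\sigma)\ge2^n$. By Chernoff's bound, it is below half its mean with probability at most $\exp(-2^n/8)$. Sum over $\sigma$ and apply the Borel--Cantelli lemma. To conclude, note that $\varpi_j\ge c/(Nn^2)$ on $(N,2N]$.
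\end{proof}

Let $W$ equal $x$ with probability $\eta$ and $v(0)$ otherwise. Define
\[
M=\E_We^{g(W)},\qquad
k(w)=\max\big\{e^{g(1/w)},\ M^{-1}\E_We^{g(W/w)}\big\},\qquad
\Gamma=\log\E_W\frac1{k(W)} .
\]

\begin{lem}[Rare features]\label{lem:rare}
For fixed $x$, as $\eta\to0$,
\[
\log M=\eta\,\Ex_g(x)+O(\eta^2),\qquad\Gamma=\eta\,\Ex_{\check g}(x)+O(\eta^2).
\]
For $g=\tau\psi$, the remainders are uniform over bounded sets of $\tau$.
\end{lem}

\begin{proof}
Write $v_0=v(0)=1-\eta(x-1)+O(\eta^2)$. Then
\[
M=\eta e^{g(x)}+(1-\eta)\{1-a\eta(x-1)\}+O(\eta^2)=1+\eta\Ex_g(x)+O(\eta^2).
\]
Since $g$ is locally Lipschitz, $\E_We^{g(W/x)}=e^{g(1/x)}+O(\eta)$. Hence $1/k(x)=e^{\check g(x)}+O(\eta)$. Similarly,
\[
\E_We^{g(W/v_0)}=1-\eta+\eta e^{g(x/v_0)}=1+\eta(e^{g(x)}-1)+O(\eta^2).
\]
Both terms in the maximum defining $k(v_0)$ therefore equal $1+a\eta(x-1)+O(\eta^2)$. It follows that
\[
e^\Gamma=\eta e^{\check g(x)}+(1-\eta)\{1-a\eta(x-1)\}+O(\eta^2)=1+\eta\Ex_{\check g}(x)+O(\eta^2).
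\]
The remainders depend on $g$ only through $\|g\|_\infty$, its Lipschitz constants near $x$ and $1/x$, and its $C^2$ norm near $1$. This gives the uniformity.
\end{proof}

\begin{prop}[Overfitting candidates]\label{prop:cand}
\begin{enumerate}
\item[(i)] If $\eps\ge1/n$ and $\Gamma\ge-\eps$, then $\mathcal R_n(g,\eps)\ge\eta(\sqrt x-1)^2/6$, and finite submodels of the feature model suffice.
\item[(ii)] If $\Gamma>0$, then $\hat\rho_g$ is inconsistent at an atom.
\end{enumerate}
\end{prop}

\begin{proof}
Take $\pi=\pi_0\delta_0+\pi_1\varpi$ with $\pi_0+\pi_1=1$. Then
\[
Z(0)=\pi_0+\pi_1\sum_{\sigma'}\hat Q(\sigma')\prod_ie^{g(v(\sigma'_i))},
\]
and for $j\ge1$ we have $Z(j)=Z[\sigma^j]$, where for each fixed $\sigma\in\{0,1\}^n$
\[
Z[\sigma]=\pi_0\prod_ie^{g(1/v(\sigma_i))}+\pi_1\sum_{\sigma'}\hat Q(\sigma')\prod_ie^{g(v(\sigma_i')/v(\sigma_i))}.
\]
The posterior odds against the truth are
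\[
\mathcal O=\frac{\hat\rho_g(\mathbb N)}{\hat\rho_g(\{0\})}=\frac{\pi_1}{\pi_0}\,Z(0)\sum_\sigma\frac{\hat Q(\sigma)}{Z[\sigma]}.
\]
Let $\bar Z(0)$, $\bar Z[\sigma]$ and $\bar{\mathcal O}$ be the deterministic quantities obtained by replacing $\hat Q$ with $Q$. Then $\bar Z(0)=\pi_0+\pi_1M^n$, and the definition of $k$ gives $\bar Z[\sigma]\le\bar Z(0)\prod_ik(v(\sigma_i))$. Hence
\begin{equation}\label{eq:odds}
\bar{\mathcal O}\ge\frac{\pi_1}{\pi_0}\,e^{n\Gamma}.
\end{equation}

\emph{Part (i).} Let $\pi_0=e^{-n\eps}$, so that $\rho=\delta_0$ shows the oracle risk to be at most $\eps$. Let $\varpi$ be uniform on $\{1,\dots,N\}$. As $N\to\infty$ with $n$ fixed, $\hat Q\to Q$ almost surely, and so $\mathcal O\to\bar{\mathcal O}$. By \eqref{eq:odds}, $\bar{\mathcal O}\ge\pi_1\ge1-e^{-1}>1/2$. Thus $\E\hat\rho_g(\mathbb N)\ge1/3$ for large $N$, and \eqref{eq:sep} gives the claim.

\emph{Part (ii).} Let $\pi_0=1/2$ and take $\varpi$ from Lemma~\ref{lem:patterns}. Let $\nu$ be the probability on $\{0,1\}^n$ proportional to $Q(\sigma)/\bar Z[\sigma]$, and put $V=\sum_\sigma\nu(\sigma)Z[\sigma]/\bar Z[\sigma]$. Since $\E V=1$, Markov's inequality and the Borel--Cantelli lemma show that almost surely $V\le n^2$ for large $n$. By Lemma~\ref{lem:patterns} and Jensen's inequality, almost surely for large $n$,
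\[
\mathcal O\ge cn^{-4}\,\bar{\mathcal O}\sum_\sigma\nu(\sigma)\frac{\bar Z[\sigma]}{Z[\sigma]}\ge\frac{cn^{-4}\,\bar{\mathcal O}}{V}\ge cn^{-6}e^{n\Gamma}.
\]
This tends to infinity, and \eqref{eq:sep} completes the proof.
\end{proof}

\begin{prop}[Overfitting competitors]\label{prop:comp}
If $M>1$, then $\hat\rho_g$ is inconsistent at an atom.
\end{prop}

\begin{proof}
Let $K=\log M>0$. Since $g$ has a finite limit at infinity, we can fix $y>1$ with $g(2y)-g(y)<a/2$. Attach to each observation of the feature model an independent label $1$, $2$ or $3$, with probabilities $\frac12$, $\beta$ and $\frac12-\beta$, where $\beta>0$ is small. With respect to this enlarged law, define densities by
\[
\begin{array}{l|ccc}
&\text{label }1&\text{label }2&\text{label }3\\\hline
p_0\ \text{(truth)}&1&1&1\\
p_\diamond\ \text{(decoy)}&1&1/2&z\\
p_j,\ j\ge1&v(\omega_j)&y&y'
\end{array}
\qquad z=1+\frac{\beta}{1-2\beta},\quad y'=1-\frac{2\beta(y-1)}{1-2\beta}.
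\]
The densities other than $p_0$ are bounded away from $p_0$ in Hellinger distance. Put
\begin{gather*}
F_0=\beta g(y)+(\tfrac12-\beta)g(y'),\qquad
F_1=\beta g(2y)+(\tfrac12-\beta)g(y'/z),\\
F_2=\beta g(2)+(\tfrac12-\beta)g(1/z).
\end{gather*}
All three are $O(\beta)$, and $F_0-F_1=\beta\{g(y)-g(2y)+a/2\}+O(\beta^2)$. We can therefore fix $\beta$ so small that $y'>0$ and
\begin{equation}\label{eq:gap}
K/2+F_0>\max\{0,\ F_2,\ K/2+F_1\}.
\end{equation}

Take $\pi=\frac13(\delta_0+\delta_\diamond+\varpi)$ with $\varpi$ from Lemma~\ref{lem:patterns}, and let $n_1,n_2,n_3$ be the label counts. By that lemma, almost surely for large $n$,
\[
Z(0)\ge cn^{-2}M^{n_1}e^{n_2g(y)+n_3g(y')}.
\]
On the other hand, the conditional expectation of $Z(\diamond)$ given the labels is
\[
\tfrac13\big\{1+e^{n_2g(2)+n_3g(1/z)}+M^{n_1}e^{n_2g(2y)+n_3g(y'/z)}\big\}.
\]
By Markov's inequality and the Borel--Cantelli lemma, $Z(\diamond)$ is eventually at most $n^2$ times this quantity. The strong law for the label counts and \eqref{eq:gap} now give $\hat\rho_g(\{0\})\le Z(\diamond)/Z(0)\to0$ almost surely.
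\end{proof}

\subsection{Proof of Theorem~\ref{thm:char} and Proposition~\ref{prop:BB}}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
\emph{Part (i).} Under \eqref{eq:cond}, inequality \eqref{eq:D} gives $s_g=0$ and $D(\vartheta,\theta)\ge2\check m\,n\Hel_n^2(\vartheta,\theta)$. We also have
\begin{equation}\label{eq:tri}
\Hel_n^2(\star,\theta)\le2\Hel_n^2(\star,\vartheta)+2\Hel_n^2(\vartheta,\theta).
\end{equation}
Proposition~\ref{prop:master} therefore yields
\[
\E_{\theta\sim\tilde\rho_g}\Hel_n^2(\star,\theta)\le\Big(2+\frac{A_g}{\check m}\Big)\E_{\vartheta\sim\rho_0}\Hel_n^2(\star,\vartheta)+\frac{2\KL(\rho_0\|\pi)+6\xi}{\check m\,n}.
\]
Here $\E\xi\le0$ and $\mathbb P\{\xi>\log(1/\delta)\}\le\delta$. The infimum in \eqref{eq:oracle} is deterministic, so we may let $\rho_0$ run through a minimizing sequence. This proves (i), and shows that \eqref{eq:cond} implies universality.

\emph{Part (ii).} If $m(\check g)<0$, choose $x$ with $\Ex_{\check g}(x)>0$. By Lemma~\ref{lem:rare}, $\Gamma>0$ for small $\eta$, and Proposition~\ref{prop:cand}(ii) applies. If $m(g)<0$, choose $x$ with $\Ex_g(x)>0$. Then $M>1$ for small $\eta$, and Proposition~\ref{prop:comp} applies.

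\emph{Necessity of \eqref{eq:cond}.} By (ii), only the case $m(\check g)=0$ remains. Given $\gamma>0$, choose $x$ with $\Ex_{\check g}(x)>-\gamma(\sqrt x-1)^2$. Put $\eps=2\gamma\eta(\sqrt x-1)^2$. For small $\eta$, Lemma~\ref{lem:rare} gives $\Gamma\ge-\eps$, and $\eps\le1$. For $n\ge1/\eps$, Proposition~\ref{prop:cand}(i) yields $\mathcal R_n(g,\eps)\ge\eps/(12\gamma)$. As $\gamma$ is arbitrary, $g$ is not universal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:BB}]
Use the model and prior from the proof of Proposition~\ref{prop:comp}, with $x=2$ and $\eta=1/4$. Choose $\beta$ so that \eqref{eq:gap} holds with $K=g(2)>0$ in place of $\log M$. The function $g$ is increasing, and almost surely, for every $n$, some $\sigma^j$ equals $(1,\dots,1)$. Hence, almost surely,
\[
\frac1n\sup_{j\ge1}S(0,j)\to K/2+F_0,\qquad
\frac1n\sup_{\theta'}S(\diamond,\theta')\to\max\{0,\ F_2,\ K/2+F_1\}.
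\]
By \eqref{eq:gap}, the ratio of the posterior mass of $p_0$ to that of $p_\diamond$ tends to zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:temp}}

Write $\Ex_\tau$ and $D_\tau$ for $\Ex_{\tau\psi}$ and $D_{\tau\psi}$, and let $a_c=\tau_c/4$.

\begin{lem}[The critical contrast]\label{lem:tauc}
The minimum in \eqref{eq:tauc} is attained, and $3.83<\tau_c<3.84$. We have $\Ex_{\tau_c}\le0$ on $[0,1]$, with equality at some $x_c\in(0,1)$. For $x\ge1$, we have $\Ex_{\tau_c}(x)\le-(1-a_c)(\sqrt x-1)^2$.
\end{lem}

\begin{proof}
Let $T(y)$ be the function minimized in \eqref{eq:tauc}, and let $\mathcal L(z)=\coth z-1/z$. With $z=y/2$ we have $y/(1-e^{-y})=z+z\coth z$. Hence, for $\tau>0$,
\begin{equation}\label{eq:equiv}
\tau\le T(y)\iff\frac y{1-e^{-y}}\le\Big(1+\frac y\tau\Big)^2\iff\mathcal L(z)\le\frac4\tau-1+\frac{4z}{\tau^2},
\end{equation}
and the cases of equality correspond.

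The function $\mathcal L$ is concave on $(0,\infty)$. Indeed, $\sinh z\,\cosh^{-1/3}z$ has derivative $\frac23\cosh^{2/3}z+\frac13\cosh^{-4/3}z$, which is at least $1$ by the arithmetic--geometric mean inequality. So $\sinh^3z\ge z^3\cosh z$, and $\mathcal L''(z)=2\cosh z/\sinh^3z-2/z^3\le0$.

From $e^{-2.1}=0.122456\ldots$ we get $\coth(1.05)=1.27908\ldots$, and thus
\[
0.3266<\mathcal L(1.05)<0.3268,\qquad0.2709<\mathcal L'(1.05)<0.2710 .
\]
The tangent at $1.05$ gives $\mathcal L(z)\le0.0424+0.2710z$ for all $z>0$. For $\tau=3.83$, the line in \eqref{eq:equiv} lies above $0.0443+0.2726z$, so $T>3.83$ everywhere. For $\tau=3.84$, its value at $z=1.05$ is below $0.3265$, so $T(2.1)<3.84$. Since $T(0+)=4$ and $T(\infty)=\infty$, the minimum is attained at some $y_c$, and it lies in $(3.83,3.84)$. For $\tau=\tau_c$ the line is tangent to $\mathcal L$ at $y_c/2$. Therefore $\mathcal L'(y_c/2)=4/\tau_c^2>0.2712>\mathcal L'(1.05)$, which gives $y_c<2.1<\tau_c$.

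For $x\in[0,1)$, put $s=-\psi(x)\in(0,1]$ and $y=\tau_cs$. Then $1-x=4s/(1+s)^2$, so
\[
\Ex_{\tau_c}(x)=e^{-y}-1+\frac{y}{(1+y/\tau_c)^2}.
\]
By \eqref{eq:equiv}, this is nonpositive. It vanishes for $s=y_c/\tau_c\in(0,1)$, which defines $x_c$.

For $x\ge1$ we have $\psi(x)\le\frac14\log x$. As $\frac12<a_c<1$, the weighted arithmetic--geometric mean inequality gives
\[
e^{\tau_c\psi(x)}\le x^{a_c}\le2(1-a_c)\sqrt x+(2a_c-1)x .
\]
Subtracting $1-a_c+a_cx$ proves the last claim.
\end{proof}

In the rest of this subsection, $\tau\in\mathcal T$, $\Delta=\tau-\tau_c$, and constants depend only on $\mathcal T$. The derivative of $\Ex_\tau(x)/\tau$ in $\tau$ is $\psi(x)^2\int_0^1se^{s\tau\psi(x)}ds$, and $|\psi|\le1$. Integrating from $\tau_c$ to $\tau$ gives
\begin{equation}\label{eq:pert}
\Ex_\tau(x)=\frac\tau{\tau_c}\Ex_{\tau_c}(x)+\Delta\,r_\tau(x)\,\psi(x)^2,\qquad c\le r_\tau(x)\le C .
\end{equation}

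\begin{lem}[Hellinger comparison near the threshold]\label{lem:quartic}
For all densities $p,q$, with $\Hel=\Hel(p,q)$,
\[
D_\tau(p,q)\ge c\,\Hel^4+c\,\Delta_-\Hel^2-C\Delta_+^2 .
\]
\end{lem}

\begin{proof}
Let $H_+$ and $H_-$ be the integrals of $(\sqrt q-\sqrt p)^2$ over $\{q>p\}$ and $\{q<p\}$, so that $H_++H_-=2\Hel^2$. Lemma~\ref{lem:tauc}, the identity in \eqref{eq:D} and $a_c\ge1-a_c$ give $D_{\tau_c}(p,q)\ge(1-a_c)H_+$. By \eqref{eq:pert},
\[
D_\tau(p,q)=\frac\tau{\tau_c}D_{\tau_c}(p,q)-\Delta\int_{\{p>0\}}(r_\tau\psi^2)(q/p)\,p\,d\mu .
\]
Since $\psi(q/p)^2p=(\sqrt q-\sqrt p)^2\,p/(\sqrt p+\sqrt q)^2$, we have $H_-/4\le\int\psi(q/p)^2p\,d\mu\le2\Hel^2$. Moreover, $\Hel^2$ is at most the total variation distance, so the Cauchy--Schwarz inequality gives
\[
\Hel^4\le\Big(\int_{\{q>p\}}(q-p)\,d\mu\Big)^2\le4H_+ .
\]
If $\Delta\le0$, then $D_\tau\ge c(H_++\Delta_-H_-)$, and the claim follows because $\Delta_-\le4$. If $\Delta>0$, then $D_\tau\ge c\Hel^4-C\Delta\Hel^2$, and the claim follows from Young's inequality.
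\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:temp}]
Write $\Phi=\Phi(\tau,\eps)$.

\emph{Upper bound.} Choose $\rho_0\in\F$ with $\E_{\rho_0}\Hel_n^2(\star,\vartheta)+\KL(\rho_0\|\pi)/n\le2\eps$, and let
\[
u=\E\,\E_{\vartheta\sim\rho_0}\E_{\theta\sim\tilde\rho_{\tau\psi}}\Hel_n^2(\vartheta,\theta).
\]
The contrast $\tau\psi$ is its own dual, and $s_{\tau\psi}\le C\Delta_+^2$ by Lemma~\ref{lem:quartic}. Take expectations in Proposition~\ref{prop:master}. Apply Lemma~\ref{lem:quartic} to each coordinate, and Jensen's inequality to the quartic term. This gives
\[
u^2+\Delta_-u\le C(\eps+\Delta_+^2).
\]
If $\Delta\le0$, then $u\le C\min(\sqrt\eps,\eps/\Delta_-)$. If $\Delta>0$, then $u\le C(\sqrt\eps+\Delta)$. In both cases $u\le C\Phi$. By \eqref{eq:tri}, the risk is at most $4\eps+2u$, and $\eps\le5\Phi$.

\emph{Lower bound.} Use the feature model with $x=x_c$ and $\eta=\gamma\Phi$, for a small constant $\gamma>0$. Since $\Phi$ is bounded, $\eta$ is uniformly small. Lemma~\ref{lem:rare}, \eqref{eq:pert} and $\Ex_{\tau_c}(x_c)=0$ give constants $c_1,C_1>0$, free of $\gamma$, such that
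\[
\Gamma\ge c_1\eta\Delta_+-C_1\eta\Delta_--C_1\eta^2 .
\]
If $\Delta\le0$, then $\Phi\Delta_-\le\eps$ and $\Phi^2\le\eps$, so $\Gamma\ge-C_1(\gamma+\gamma^2)\eps$. If $\Delta>0$, then $\Phi=\Delta+\sqrt\eps$, so $\Gamma\ge c_1\gamma\Delta^2-2C_1\gamma^2(\Delta^2+\eps)$. For small $\gamma$ we get $\Gamma\ge-\eps$ in both cases. Proposition~\ref{prop:cand}(i) then gives $\mathcal R_n(\tau\psi,\eps)\ge\gamma(\sqrt{x_c}-1)^2\,\Phi/6$.

\emph{Inconsistency.} If $\tau>\tau_c$, then $\Ex_\tau(x_c)>0$ by \eqref{eq:pert}, and Theorem~\ref{thm:char}(ii) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bvm}}

By Theorem~\ref{thm:char}, $\Ex_g\le0$ and $m(\check g)>0$. Put $b=-g''(1)$. The function $\Ex_g$ has a maximum at $1$, so $\Ex_g''(1)=a^2-b\le0$. Thus $b>0$ and $\kappa=a^2/b\in(0,1]$. Also $\Ex_g(0)\le0$ gives $a<1$.

We use the local parameter $\theta_t=\theta_0+t/\sqrt n$. Let $\pi_n(t)$ be the prior density at $\theta_t$ divided by its value at $\theta_0$, with $\pi_n(t)=0$ if $\theta_t\notin\Theta$. Put
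\[
S_n(t,t')=S(\theta_t,\theta_{t'}),\qquad Z_n(t)=\int e^{S_n(t,t')}\pi_n(t')\,dt'.
\]
The posterior density of $t$ is proportional to $\pi_n/Z_n$. The functions $\pi_n$ are uniformly bounded, tend to $1$ uniformly on balls, and have integral $O(n^{d/2})$. Hence, for every $c>0$ and every sequence $R_n\to\infty$,
\begin{equation}\label{eq:tail}
\int_{|t|>R_n}e^{-c\min(|t|^2,n)}\pi_n(t)\,dt\to0 .
\end{equation}
Conditions 1 and 3 of Assumption~\ref{asm:reg} imply
\begin{equation}\label{eq:hloc}
c\min(|t|^2,n)\le n\Hel^2(p_{\theta_0},p_{\theta_t})\le C|t|^2 .
\end{equation}
Throughout, $n$ is large. We use the following fact twice.

\begin{lem}\label{lem:ui}
Let $A_n,B_n$ be jointly measurable nonnegative processes on a ball of $\R^d$. Suppose that $A_n(s)-B_n(s)=o_P(1)$ for each $s$, that $\sup_{n,s}\E A_n(s)^2<\infty$, and that $\sup_sB_n(s)=O_P(1)$. Then $\int|A_n-B_n|\,ds=o_P(1)$.
\end{lem}

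\begin{proof}
For fixed $K$, the variables $|A_n(s)-B_n(s)|\,\mathbf 1\{\sup B_n\le K\}$ are bounded in $L^2$, uniformly in $n$ and $s$. Their expectations therefore tend to zero for each $s$. Integrate over $s$ by dominated convergence, then let $K\to\infty$.
\end{proof}

\paragraph{Step 1: moment bounds.} Let $h$ be any contrast, let $p_\star,p,q$ be densities, and put $F=e^{h(q/p)}-1$. Then $|F|\le C|\psi(q/p)|$, so $|F|\le C$ and $|F|\sqrt p\le C|\sqrt q-\sqrt p|$. Write
\[
p_\star=p+2\sqrt p\,(\sqrt{p_\star}-\sqrt p)+(\sqrt{p_\star}-\sqrt p)^2 .
\]
By \eqref{eq:D} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:annealed}
\int e^{h(q/p)}p_\star\,d\mu\le1-2m(h)\Hel^2(p,q)+C\Hel(p,q)\Hel(p_\star,p)+C\Hel^2(p_\star,p).
\end{equation}
Take $p_\star=p_{\theta_0}$ and use \eqref{eq:hloc}. The choices $h=2g$ and $h=2\check g$ give, for each $R$,
\begin{equation}\label{eq:L2}
\sup_{|t|,|t'|\le R}\E e^{\pm2S_n(t,t')}\le C_R .
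\end{equation}
Next take $h=\check g$, $q=p_{\theta_t}$ and $p=p_{\theta_{t'}}$ with $|t'|\le1$. Since $m(\check g)>0$, the right side of \eqref{eq:annealed} is at most $1-m(\check g)\Hel^2(p,q)+C/n$. Hence $\E e^{-S_n(t,t')}\le Ce^{-c\min(|t|^2,n)}$. By Jensen's inequality, $Z_n(t)^{-r}\le C\int_{|t'|\le1}e^{-rS_n(t,t')}dt'$ for $r=1,2$. Therefore
\begin{equation}\label{eq:invZ}
\E Z_n(t)^{-1}\le Ce^{-c\min(|t|^2,n)},\qquad\sup_{|t|\le R}\E Z_n(t)^{-2}\le C_R .
\end{equation}

\paragraph{Step 2: local expansion.} Let $\langle s,t\rangle=s^\top I_0t$, with norm $\|\cdot\|$, and let $\hat t_n=\sqrt n(\hat\theta_n-\theta_0)=O_P(1)$. Put $u_i(t)=\log(p_{\theta_t}/p_{\theta_0})(X_i)$. For fixed $t$, differentiability in quadratic mean gives \citep[Theorem~7.2 and its proof]{vdV98}
\begin{gather*}
\max_i|u_i(t)|=o_P(1),\qquad\sum_i\big(u_i(t)-n^{-1/2}t^\top\dot\ell(X_i)\big)^2=o_P(1),\\
\sum_iu_i(t)=\langle t,\hat t_n\rangle-\tfrac12\|t\|^2+o_P(1).
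\end{gather*}
In particular, $\sum_i(u_i(t')-u_i(t))^2=\|t'-t\|^2+o_P(1)$, and the laws $P_{\theta_0}^{\otimes n}$ and $P_{\theta_t}^{\otimes n}$ are mutually contiguous. Since $g(e^u)=au+\frac12(a-b)u^2+o(u^2)$, we obtain for fixed $t,t'$
\begin{equation}\label{eq:LAN}
S_n(t,t')=G_n(t,t')+o_P(1),\qquad G_n(t,t')=-a\langle t-\hat t_n,t'-t\rangle-\frac b2\|t'-t\|^2 .
\end{equation}
A Gaussian integral gives, for a constant $C_0>0$,
\[
Y_n(t):=\int e^{G_n(t,t')}dt'=C_0\exp\Big(\frac\kappa2\|t-\hat t_n\|^2\Big).
\]

\paragraph{Step 3: the integral over competitors.} Fix $t$. We show that $Z_n(t)-Y_n(t)=o_P(1)$. By \eqref{eq:L2}, \eqref{eq:LAN} and Lemma~\ref{lem:ui},
\[
\int_{|t'|\le R}\big|e^{S_n(t,t')}\pi_n(t')-e^{G_n(t,t')}\big|\,dt'=o_P(1)
\]
for every $R$, and hence along some sequence $R_n\to\infty$. The integral of $e^{G_n}$ over $\{|t'|>R_n\}$ is $o_P(1)$ because $\hat t_n=O_P(1)$.

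For the remaining tail, let $r_n=\min(R_n,\sqrt n)^{1/2}$ and
\[
\Omega_n=\Big\{\Big|\frac1n\sum_if(X_i)-P_{\theta_t}f\Big|\le\frac{r_n}{\sqrt n}\Big\}.
\]
This event has probability tending to one under $P_{\theta_t}^{\otimes n}$. The inequality $\Ex_g\le0$ implies $e^{g(q/p)}p\le(1-a)p+aq$, so
\[
\int_{\Omega_n}e^{S_n(t,t')}\,dP_{\theta_t}^{\otimes n}\le\big((1-a)P_{\theta_t}+aP_{\theta_{t'}}\big)^{\otimes n}(\Omega_n).
\]
Under this mixture, the mean of $f$ is at distance at least $a\{c\min(|t'|,\sqrt n)-C|t|\}/\sqrt n$ from $P_{\theta_t}f$. For $|t'|>R_n$ we have $\min(|t'|,\sqrt n)\ge r_n^2$, and $r_n\to\infty$. Hoeffding's inequality, applied to each coordinate of $f$, therefore bounds the right side by $Ce^{-c\min(|t'|^2,n)}$. By \eqref{eq:tail},
\[
\int_{|t'|>R_n}e^{S_n(t,t')}\pi_n(t')\,dt'\to0
\]
in probability under $P_{\theta_t}^{\otimes n}$. By contiguity the same holds under $P_{\theta_0}^{\otimes n}$, which proves the claim.

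\paragraph{Step 4: the posterior.} Since $Y_n\ge C_0$, Step 3 gives $\pi_n(t)/Z_n(t)-1/Y_n(t)=o_P(1)$ for each $t$. By the second bound in \eqref{eq:invZ} and Lemma~\ref{lem:ui}, this difference tends to zero in $L^1(\{|t|\le R_n\})$, in probability, for some $R_n\to\infty$. Outside this ball, the integral of $\pi_n/Z_n$ is $o_P(1)$ by \eqref{eq:tail} and the first bound in \eqref{eq:invZ}. The integral of $1/Y_n$ there is $o_P(1)$ because $\hat t_n=O_P(1)$. Hence
\[
\int_{\R^d}\Big|\frac{\pi_n(t)}{Z_n(t)}-\frac1{C_0}\exp\Big(-\frac\kappa2\|t-\hat t_n\|^2\Big)\Big|\,dt=o_P(1).
\]
The second function has a constant positive integral. After normalization, the posterior of $t$ is thus within $o_P(1)$ of $\mathcal N(\hat t_n,(\kappa I_0)^{-1})$ in total variation. Returning to the parameter $\theta$ completes the proof. \qed

\end{document}
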